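\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{The fewest copies for permutationally invariant tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A permutationally invariant state of $n$ particles has polynomially many parameters and can be reconstructed from local measurements. We determine how many copies this takes in the worst case. For fixed local dimension $d$, large $n$ and small trace-norm error $\epsilon$, the answer is $\Theta(n^{2d^2-d-1}/\epsilon^2)$, which is $\Theta(n^5/\epsilon^2)$ for qubits. Measuring all particles in a common random basis attains this rate, and no fully separable measurement, adaptive or not, improves on it. Measuring the particles in pairs saves a factor of order at least $\sqrt n$ in every dimension. For qubits, the resulting rate $n^{9/2}/\epsilon^2$ is optimal among all measurements that entangle only blocks of bounded size within a copy, whereas entangling a whole copy gives $\Theta(n^4/\epsilon^2)$.
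\end{abstract}

\maketitle

Reconstructing a general many-body state takes exponentially many copies. The exact number depends on how much entanglement the measurement may use. For a $D$-dimensional state and trace-norm error $\epsilon$, it is of order $D^2/\epsilon^2$ if all copies are measured jointly \cite{Haah,OW}, and $D^3/\epsilon^2$ if they are measured one at a time \cite{CHLLS}. Measurements on a few copies \cite{CLL,Keskin} and on single qubits \cite{Acharya} have also been studied closely.

Permutation symmetry removes the exponential cost. T\'oth \textit{et al.}\ \cite{Toth} showed that a permutationally invariant (PI) state of $n$ qubits is determined by $\binom{n+2}{2}$ settings, in each of which all qubits are measured along one axis. This PI tomography has efficient reconstruction algorithms \cite{Moroder} and is used in experiments \cite{Toth,Schwemmer}. Its randomized versions give classical shadows for individual observables \cite{SL,West,Chang}, and optimal learning of symmetric states with joint measurements is treated in Ref.~\cite{Yoshida}. A count of settings, however, does not give a count of copies. To our knowledge, the number of copies that PI tomography needs with local measurements has not been determined.

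Zhang and Tong \cite{ZT} showed that, for one observable $X$ and a state known only to be symmetric, the quantum Cram\'er--Rao bound is attained by measuring the symmetrized observable $Y$. This measurement is usually entangled, and they expected local measurements to fall short of it. They asked how to use symmetry optimally when many observables, or nonlinear properties, are wanted.

Here we answer this question for permutation symmetry when all observables are wanted at once. We find the optimal rate for local measurements in every fixed dimension, and we show that settings of the kind used in Ref.~\cite{Toth} attain it. We then show that the smallest entangled measurement, on two particles, already changes the exponent. For qubits, larger blocks of bounded size do not change it again.

We first fix the setting. A state $\rho$ on $(\mathbb C^d)^{\otimes n}$ is PI if it commutes with all permutations of the particles. A vector is \textit{$k$-producible} \cite{GTB} if it is a tensor product over some partition of the particles into blocks of size at most $k$. A \textit{$k$-body measurement} on $M$ copies is a POVM whose effects are nonnegative combinations of projectors onto vectors
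\begin{equation}\label{effects}
x_1\otimes\cdots\otimes x_M,\qquad x_l\ \text{$k$-producible}.
\end{equation}
The partitions may differ from vector to vector. This class contains all adaptive protocols in which blocks of at most $k$ particles of one copy interact only by classical communication. For $k=1$ it is the class of all fully separable measurements. For $k=n$ it contains all adaptive single-copy protocols.

Let $M_k$ be the fewest copies from which a $k$-body measurement returns, for every PI state $\rho$, an estimate with $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$. Throughout, $c,C,n_0,\epsilon_0$ are positive constants that depend only on $d$.

\begin{theorem}\label{T1}
For every $d\ge2$, $n\ge n_0$ and $0<\epsilon\le\epsilon_0$,
\begin{equation}
c\,\frac{n^{2d^2-d-1}}{\epsilon^2}\le M_1\le C\,\frac{n^{2d^2-d-1}}{\epsilon^2}.
\end{equation}
The upper bound is attained by measuring all particles of each copy in a common Haar-random basis.
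\end{theorem}

Thus individual addressing and feedback improve local PI tomography by at most a constant factor in the worst case. Entanglement does more.

\begin{theorem}\label{T2}
For every $d\ge2$, $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $2\le k\le n$, a nonadaptive measurement gives
\begin{equation}
M_k\le \frac{C}{\sqrt{nk}}\,\frac{n^{2d^2-d-1}}{\epsilon^2}.
\end{equation}
For $d=2$, in the same range,
\begin{equation}\label{lowk}
M_k\ge \frac{c}{\epsilon^2}\max\Big\{n^4,\ \frac{n^{9/2}}{k^9}\Big\}.
\end{equation}
\end{theorem}

For qubits the two theorems give the following rates.
\begin{center}
\begin{tabular}{lc}
\hline
qubits measured together & copies\\
\hline
one & $\Theta(n^5/\epsilon^2)$\\
any fixed $k\ge2$ & $\Theta(n^{9/2}/\epsilon^2)$\\
any $2\le k=n^{o(1)}$ & $n^{9/2-o(1)}/\epsilon^2$\\
all $n$ qubits of a copy & $\Theta(n^4/\epsilon^2)$\\
\hline
\end{tabular}
\end{center}
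The last row is the analogue of Ref.~\cite{CHLLS} for block-diagonal states. The other rows depend on how the symmetry sectors sit relative to the individual particles.

We now specify the strategy for qubits. A PI state is described by one matrix $\rho_j$ of size $2j+1$ for each total spin $j$. \textit{On each copy, choose a random axis and record the total spin component $m$ along it. If $k\ge2$, also record the total spin of each block.} For $k=2$ this means measuring each pair in the singlet--triplet basis of that axis. The estimate of $\rho_j$ is the average over the copies of
\begin{equation}\label{kernel}
h_j\,(2j+1)\Big(P_{j,m}-\tfrac12P_{j,m+1}-\tfrac12P_{j,m-1}\Big).
\end{equation}
Here $P_{j,m}$ projects onto component $m$ along the chosen axis and is zero for $|m|>j$. The weight $h_j$ is computed from the block spins, and $h_j=1$ when $k=1$.

Without the weight, Eq.~(\ref{kernel}) is the spin-tomography kernel of D'Ariano, Maccone and Paini \cite{DMP}. By Schur orthogonality, copies whose total spin is not $j$ add noise to it but no bias. We may therefore discard copies whose block spins make the value $j$ unlikely. The number of copies becomes $n^4/\epsilon^2$ times the remaining uncertainty in $j$. For $j$ of order $n$, this uncertainty is of order $n$ for single qubits and at most of order $\sqrt{n/k}$ for blocks. Counting singlets is enough to gain the factor $\sqrt n$.

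The lower bounds are the main part of the work. Like Refs.~\cite{GM,Keskin}, they rest on the Fisher information, but we bound it only in selected directions. A PI state is equivalent to the function $g\mapsto\tr(\rho\,g^{\otimes n})$ on $U(d)$. A product vector responds to this function at a generic $g$ only if nearly all its factors are close to eigenvectors of $g$. So an informative outcome must resemble an outcome of our strategy. For $k=1$, a contour shift shows that it is informative only about those $g$ whose eigenbasis lies within about $1/n$ of one basis. For $k\ge2$, we show that it cannot also resolve the total spin much better than $\sqrt n$. Complete proofs are in the Supplemental Material.

\textit{Application 1: all observables at once.} If $\hat\rho$ is PI and $\|\hat\rho-\rho\|_1\le\epsilon$, then
\begin{equation}
|\tr(X\hat\rho)-\tr(X\rho)|\le\epsilon\|Y\|
\end{equation}
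for every observable $X$, where $Y$ is its symmetrization. Conversely, given estimates of this accuracy for every $X$, any PI state consistent with them is within $2\epsilon$ of $\rho$. Theorems \ref{T1} and \ref{T2} therefore apply to this simultaneous version of the problem of Ref.~\cite{ZT}. The upper bounds also cover properties that are Lipschitz in trace norm, such as the distance to the separable states or to the incoherent states.

\textit{Application 2: states of known total spin.} Suppose the qubits are known to lie in the symmetric subspace, of dimension $D=n+1$. Keeping only $j=n/2$ in Eq.~(\ref{kernel}), with $h_j=1$, gives $\E\|\hat\rho-\rho\|_1^2\le 3D^3/(2M)$. This matches the lower bound for all adaptive single-copy protocols \cite{CHLLS}. The gaps in the table thus come from not knowing the total spin.

Before concluding, we state the limits of the results. They are worst-case bounds at fixed $d$. The lower bounds do not cover blocks that join particles from different copies. For $d\ge3$ and $k\ge2$ we prove the gain over local measurements, but not its optimality. For qubits, the power of $k$ between the two bounds of Theorem \ref{T2} is left open.

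In conclusion, local PI tomography of qubits takes $\Theta(n^5/\epsilon^2)$ copies, and entangling a whole copy saves a factor of order $n$. Pairs provide $\sqrt n$ of this factor. Any further power of $n$ requires blocks whose size is itself a power of $n$.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\bigskip
\begin{center}{\Large\textbf{Supplemental Material}}\end{center}

\section{I. Fundamentals of permutationally invariant states}

We use standard representation theory \cite{FH}. Schur--Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $\lambda$ runs over the partitions of $n$ with at most $d$ rows. Let $\Pi_\lambda$ project onto sector $\lambda$, and put $D_\lambda=\dim V_\lambda$ and $f_\lambda=\dim S_\lambda$. PI operators, PI states and collective unitaries have the forms
\begin{equation}
B=\bigoplus_\lambda B_\lambda\otimes\openone,\qquad
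\rho=\bigoplus_\lambda\rho_\lambda\otimes\frac{\openone}{f_\lambda},\qquad
g^{\otimes n}=\bigoplus_\lambda\pi_\lambda(g)\otimes\openone .
\end{equation}
A PI operator is \textit{central} if it is a scalar on each sector. The PI operators form a space of dimension
\begin{equation}
K=\sum_\lambda D_\lambda^2=\binom{n+d^2-1}{n}=\Theta(n^{d^2-1}).
\end{equation}

Put $N=d^2-d$. Weyl's dimension formula gives
\begin{equation}\label{dim}
\max_a(\lambda_a-\lambda_{a+1}+1)\le D_\lambda\le(\lambda_1-\lambda_2+1)(n+1)^{N/2-1}.
\end{equation}
Counting Gelfand--Tsetlin patterns shows that each weight space of $V_\lambda$ has dimension at most $(n+1)^{(d-1)(d-2)/2}$. If $F_{ab}$ swaps particles $a$ and $b$, then $\sum_{a<b}F_{ab}$ acts on sector $\lambda$ as the scalar
\begin{equation}\label{content}
\xi_\lambda=\tfrac12\sum_a\lambda_a(\lambda_a-2a+1).
\end{equation}

For a set $\Lambda$ of sectors, define the central state
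\begin{equation}\label{Omega}
\Omega=\sum_{\lambda\in\Lambda}\Omega_\lambda\Pi_\lambda,\qquad
\Omega_\lambda=\frac{D_\lambda}{K_\Lambda f_\lambda},\qquad
K_\Lambda=\sum_{\lambda\in\Lambda}D_\lambda^2 .
\end{equation}
When $\Lambda$ contains all sectors, this state is
\begin{equation}\label{dF}
\Omega_{\rm all}=\int\sigma^{\otimes n}\,d\sigma,
\end{equation}
where $d\sigma$ is the normalized flat measure on density matrices. Indeed, $d\sigma$ is the law of the marginal of a random pure state on $\mathbb C^d\otimes\mathbb C^d$ \cite{ZS}. So the integral is a marginal of the maximally mixed state on $\mathrm{Sym}^n(\mathbb C^d\otimes\mathbb C^d)\cong\bigoplus_\lambda V_\lambda\otimes V_\lambda$.

For a unit vector $x$ we write $\av{A}=\langle x|A|x\rangle$, and $dg$ denotes normalized Haar measure on $U(d)$. Every PI operator $B$ satisfies
\begin{equation}\label{Planch}
\int|\av{g^{\otimes n}B\Omega}|^2dg\le\av{\Omega}\,\max_{\lambda\in\Lambda}\frac{\av{\Pi_\lambda\Omega B^\dagger B}}{D_\lambda}.
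\end{equation}
To see this, let $X_\lambda=\tr_{S_\lambda}(\Pi_\lambda\proj{x}\Pi_\lambda)$. By Schur orthogonality, the left side equals $\sum_{\lambda\in\Lambda}\Omega_\lambda^2\tr(B_\lambda^\dagger B_\lambda X_\lambda^2)/D_\lambda$. Now use $X_\lambda^2\le(\tr X_\lambda)X_\lambda$. In particular, if $\|B\|\le1$ on the support of $\Omega$, then
\begin{equation}\label{W0}
K_\Lambda\int|\av{g^{\otimes n}B\Omega}|^2dg\le\av{\Omega}\av{W_0},\qquad
W_0=\sum_{\lambda\in\Lambda}\frac{\Pi_\lambda}{f_\lambda},\qquad
\tr W_0=\sum_{\lambda\in\Lambda}D_\lambda .
\end{equation}

\section{II. Proof of the upper bounds}

\subsection{Single particles}

Draw $U$ from Haar measure and measure every particle in the basis given by its columns. Let $\mu=(\mu_1,\dots,\mu_d)$ be the counts of the outcomes. For a diagonal unitary $t$, write $t^\mu=\prod_at_a^{\mu_a}$. Then
\begin{equation}
\E[t^\mu\mid U]=\sum_{\lambda'}\tr\big[\rho_{\lambda'}\pi_{\lambda'}(UtU^\dagger)\big].
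\end{equation}
Expand the Weyl density as $\omega(t)=\frac1{d!}\prod_{a<b}|t_a-t_b|^2=\sum_\beta\omega_\beta t^\beta$. This is a finite sum that depends only on $d$. Define
\begin{equation}
E_\lambda=D_\lambda\int t^\mu\,\pi_\lambda(UtU^\dagger)^\dagger\,\omega(t)\,dt
=D_\lambda\sum_\beta\omega_\beta\,\pi_\lambda(U)P_{\lambda,\mu+\beta}\,\pi_\lambda(U)^\dagger,
\end{equation}
where $P_{\lambda,\mu}$ projects onto weight $\mu$ in $V_\lambda$. For $d=2$ this is the kernel in Eq.~(\ref{kernel}).

If $t$ has density $\omega$, then $UtU^\dagger$ is Haar distributed. Hence sector $\lambda'$ contributes
\begin{equation}\label{unb}
D_\lambda\int\tr[\rho_{\lambda'}\pi_{\lambda'}(g)]\,\pi_\lambda(g)^\dagger dg=\delta_{\lambda\lambda'}\rho_\lambda
\end{equation}
to the mean of $E_\lambda$. The bound on weight spaces gives $\|E_\lambda\|_2^2\le CD_\lambda^2\,n^{(d-1)(d-2)/2}$.

Suppose that $h_\lambda$ are random weights with $\E[h_\lambda E_\lambda]=\rho_\lambda$, and let $\hat\rho_\lambda$ be the average of $h_\lambda E_\lambda$ over $M$ copies. By $\|A\|_1\le\sqrt{D_\lambda}\|A\|_2$ on $V_\lambda$ and the Cauchy--Schwarz inequality,
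\begin{equation}\label{risk}
\E\|\hat\rho-\rho\|_1^2\le K\sum_\lambda\frac{\E\|\hat\rho_\lambda-\rho_\lambda\|_2^2}{D_\lambda}
\le\frac{CK\,n^{(d-1)(d-2)/2}}{M}\,\E\sum_\lambda D_\lambda h_\lambda^2 .
\end{equation}
Take $h_\lambda=1$. By Eq.~(\ref{dim}), $\sum_\lambda D_\lambda\le Cn^{d-1+N/2}$. So the right side is at most $CKn^N/M\le Cn^{2d^2-d-1}/M$. Markov's inequality gives the upper bound in Theorem \ref{T1}. Replacing $\hat\rho$ by a nearest PI state at most doubles the error.

\subsection{Blocks}

Let $n\ge4$ and $2\le k\le n$. Divide the particles into $\lceil n/k\rceil$ blocks whose sizes differ by at most one. There is at most one singleton, so the number $n'$ of particles in larger blocks is $n$ or $n-1$. In each block, measure the counts in the basis $U$ together with the sum of the swaps inside the block. These observables commute. The outcomes determine $\mu$ and the value of
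\begin{equation}
Q=\sum_{\text{blocks }I,\ |I|\ge2}\ \frac1{|I|-1}\sum_{\{a,b\}\subset I}F_{ab}=\sum_{a<b}v_{ab}F_{ab}.
\end{equation}
The operator $Q$ acts only on the factors $S_\lambda$, where $\rho$ is maximally mixed. So within sector $\lambda$ its outcome has a known law $\Pr_\lambda$ and is independent of $(U,\mu)$. Its mean is $q_\lambda=n'\xi_\lambda/[n(n-1)]$.

We claim that its variance is at most $7n/k$. The quadratic form $v\mapsto\Var_\lambda(\sum v_{ab}F_{ab})$ is nonnegative and permutation invariant, and its trace is at most $\binom n2$. Its domain is the sum of three inequivalent irreducible representations of the symmetric group, of dimensions $1$, $n-1$ and $n(n-3)/2$. The form is a scalar on each. The first scalar is zero, because $\sum_{a<b}F_{ab}$ is central. The trace bound shows that the others are at most $n/2$ and $3$.

For our coefficients, $\|v\|^2\le\lceil n/k\rceil\le2n/k$. The component of $v$ in the second representation has squared norm $\sum_a(r_a-\bar r)^2/(n-2)$, where $r_a=\sum_{b\neq a}v_{ab}$ and $\bar r$ is the mean of the $r_a$. This is at most $1/(n-2)$, since $r_a=1$ except at a singleton, where $r_a=0$. The variance is therefore at most $1+6n/k\le7n/k$.

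Put $\Delta=\sqrt{14n/k}$ and
\begin{equation}
h_\lambda=\frac{\mathbf 1[\,|Q-q_\lambda|\le\Delta\,]}{\Pr_\lambda(|Q-q_\lambda|\le\Delta)} .
\end{equation}
Chebyshev's inequality gives $h_\lambda\le2$. The mean of $h_\lambda$ in sector $\lambda$ is one. So Eq.~(\ref{unb}) and independence within each sector give $\E[h_\lambda E_\lambda]=\rho_\lambda$.

Fix the outcome $Q$ and the rows $\lambda_3,\dots,\lambda_d$, and put $j=(\lambda_1-\lambda_2)/2$. By Eq.~(\ref{content}), $\xi_\lambda=j(j+1)+\text{const}$. So $h_\lambda\ne0$ confines $j(j+1)$ to an interval of length $2\Delta n$. The sum of $2j+1$ over these $j$ is at most $2\Delta n+n+1\le3\Delta n$. Using Eq.~(\ref{dim}) and summing over the other rows, we get
\begin{equation}
\sum_\lambda D_\lambda h_\lambda^2\le C\,n^{d-2}\,n^{N/2-1}\,\Delta n\le\frac{C\,n^{d-1+N/2}}{\sqrt{nk}} .
\end{equation}
With Eq.~(\ref{risk}), this proves the upper bound in Theorem \ref{T2}.

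\section{III. From Fisher information to the number of copies}

The following lemma reduces the lower bounds to an inequality for a single vector. Its proof is a form of the van Trees argument \cite{GL,GM}.

\begin{lemma}\label{L1}
Let $\Omega$ be as in Eq.~(\ref{Omega}), let $\kappa>0$, and assume $K_\Lambda\ge4/\kappa^2$. Let $g\mapsto T_g$ be a measurable family of PI operators with $0\le T_g\le\openone$ and $\int\tr(\Omega T_g)\,dg\ge\kappa$. Put
\begin{equation}
\Phi(g)=\av{g^{\otimes n}T_g\Omega}.
\end{equation}
Suppose that one operator $W\ge0$ satisfies
\begin{equation}\label{hyp}
K_\Lambda\int|\Phi(g)|^2dg\le\av{\Omega}\av{W}
\end{equation}
for all $k$-producible $x$. Then $M_k\ge c'K_\Lambda^2/(\epsilon^2\tr W)$ for $\epsilon\le c'$, where $c'>0$ depends only on $d$ and $\kappa$.
\end{lemma}

\begin{proof}
In this proof we write $K$ for $K_\Lambda$ and restrict PI operators to the support of $\Omega$. Give them the inner product
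\[
(A,B)=\tr(\Omega A^\dagger B)=K^{-1}\sum_{\lambda\in\Lambda}D_\lambda\tr(A_\lambda^\dagger B_\lambda).
\]
Schur orthogonality says that
\begin{equation}\label{frame}
\int|(g^{\otimes n},B)|^2dg=(B,B)/K .
\end{equation}

\textit{First, we choose a prior.} Let $\openone,e_1,\dots,e_{K-1}$ be a Hermitian orthonormal basis. For $\theta\in\mathbb R^{K-1}$, put $Z=\sum_a\theta_ae_a$ and $\rho_\theta=\Omega(\openone+Z)$. Note that $\|Z\|\le\sqrt K|\theta|$.

Let $q_0$ be the centered Gaussian density with variance $s^2/K$ in each coordinate. If we add an independent coordinate along $\openone$, the blocks $Z_\lambda$ become GUE matrices with entry variance $s^2/D_\lambda$. They obey $\Pr(\|Z_\lambda\|>ts)\le2e^{-cD_\lambda t^2}$ for $t\ge C$ \cite{Vershynin}. By Eq.~(\ref{dim}), at most $D^{d-1}$ sectors have $D_\lambda=D$. Removing the added coordinate at most doubles the norm. A union bound therefore gives $L=L(d)$ such that $\|Z\|\le Ls$ has $q_0$-probability at least $1/2$.

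Let $\chi$ equal one on $[0,L]$, vanish beyond $L+1$, and be linear in between. Our prior is $q\propto q_0\,\chi(\|Z\|/s)^2$. We have $q\le2q_0\chi^2$ and $|\nabla_\theta\chi|^2\le K/s^2$. Hence
\begin{equation}\label{prior}
\E_q\big[\nabla\log q\,(\nabla\log q)^T\big]\le(20K/s^2)\,\openone .
\end{equation}
Put $\eta=(L+1)s$ and assume $\eta\le1/2$. On the support of $q$, the operator $\rho_\theta$ is then a state with $\Omega/2\le\rho_\theta\le3\Omega/2$.

\textit{Second, we bound the score.} Refine the measurement so that each effect is a multiple of a projector onto a vector (\ref{effects}). Put $c_g=\tr(g^{\otimes n}T_g\Omega)$, and let $a_g\in\mathbb C^{K-1}$ be the coordinate vector of $g^{\otimes n}T_g-c_g\openone$. Then $|a_g|\le1$ and $|c_g|\le1$. The derivative of the log-likelihood along $a_g$ is
\begin{equation}\label{score}
\sum_{l=1}^M\frac{\langle x_l|\,g^{\otimes n}T_g\Omega-c_g\Omega\,|x_l\rangle}{\langle x_l|\rho_\theta|x_l\rangle}.
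\end{equation}
The operator in the numerators is traceless, and the effects sum to the identity. So, given $\theta$, the terms have mean zero and are uncorrelated.

Contracting all copies except the $l$-th with $\rho_\theta$ leaves a POVM $\{w_x\proj{x}\}$ with $k$-producible vectors. The second moment of the $l$-th term is at most
\[
2\sum_xw_x\frac{|\Phi(g)-c_g\av{\Omega}|^2}{\av{\Omega}}\le2\sum_xw_x\frac{|\Phi(g)|^2}{\av{\Omega}} .
\]
Here we used $\sum_xw_x\Phi(g)=c_g$ and $\sum_xw_x\av\Omega=1$. Vectors with $\Omega x=0$ contribute nothing, and sums are integrals if the outcomes are continuous. By Eq.~(\ref{hyp}), the integral of this bound over $g$ is at most $2\tr W/K$.

Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the outcome. Adding Eq.~(\ref{prior}) gives
\begin{equation}\label{S2}
\int\E|S^Ta_g|^2dg\le20K/s^2+2M\tr W/K .
\end{equation}

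\textit{Third, we bound the error.} For any bounded estimator $\hat\theta$, integration by parts gives $\E[(\hat\theta-\theta)S^T]=\openone$. Therefore
\[
\E\big[(g^{\otimes n},\hat Z-Z)\,S^Ta_g\big]=\tr(\Omega T_g)-(g^{\otimes n},\openone)\,c_g .
\]
By Eq.~(\ref{frame}), the integral of the right side has modulus at least $\kappa-K^{-1/2}\ge\kappa/2$. Apply the Cauchy--Schwarz inequality to the left side, and use Eqs.~(\ref{frame}) and (\ref{S2}). This gives
\begin{equation}\label{vT}
\E|\hat\theta-\theta|^2\ge\kappa^2s^2/88\qquad\text{whenever } M\le K^2/(s^2\tr W).
\end{equation}

Now run a tomography protocol with $M_k$ copies $R$ times, and select an output that is within $2\epsilon$ of more than half of the outputs. Except with probability $e^{-R/18}$, one exists and is within $3\epsilon$ of $\rho_\theta$. Choose $\hat\theta$ with $\|\hat Z\|\le\eta$ so that $\rho_{\hat\theta}$ is nearest to it. Since $|\hat\theta-\theta|^2\le\|\hat Z-Z\|\,\|\rho_{\hat\theta}-\rho_\theta\|_1$,
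\[
\E|\hat\theta-\theta|^2\le12\eta\epsilon+4\eta^2e^{-R/18}.
\]
Take $R$ and $s/\epsilon$ to be large constants depending on $d$ and $\kappa$. The right side is then below $\kappa^2s^2/88$, and $\eta\le1/2$ holds for small $\epsilon$. Equation (\ref{vT}) forces $RM_k>K^2/(s^2\tr W)$.
\end{proof}

\section{IV. Proof of the lower bound in Theorem 1}

Take $\Omega=\Omega_{\rm all}$. We construct $T_g$, with $\kappa\ge c$, such that every product vector $x=x_1\otimes\cdots\otimes x_n$ obeys
\begin{equation}\label{goal1}
\int|\Phi(g)|^2dg\le Cn^{-N}\av{\Omega}^2 .
\end{equation}
Lemma \ref{L1}, with $W=CKn^{-N}\Omega$, then gives $M_1\ge cKn^N/\epsilon^2$, as claimed.

\subsection{Choice of $T_g$}

Fix $\gamma=\gamma(d)>0$ such that the set $\mathcal G$ of unitaries whose eigenvalues are pairwise at least $\gamma$ apart has measure at least $1/2$. Put $T_g=0$ outside $\mathcal G$. For $g\in\mathcal G$, choose measurably an eigenbasis $u_a$, with eigenvalues $t_a$.

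In this basis write $\sigma=p+H$, where $p=\operatorname{diag}(p_a)$ and $H$ is off-diagonal. Let $y_1,\dots,y_N$ be the real and imaginary parts of the entries of $H$ above the diagonal. Then $d\sigma$ is a constant times $dp\,dy$. We also extend $H$ linearly to complex $y$.

We will choose constants $0<\eta\ll\eta'\ll1$, depending only on $d$. Define
\begin{equation}
T_g\Omega=\int w(\sigma)\,\sigma^{\otimes n}d\sigma,\qquad
w(\sigma)=\mathbf 1\big[\|p-\openone/d\|\le\eta\big]\prod_{\nu=1}^N\big(1-y_\nu^2/\eta^2\big)_+^N .
\end{equation}
Since $0\le w\le1$ and $\Omega$ is central and invertible, Eq.~(\ref{dF}) gives $0\le T_g\le\openone$. Also $\tr(\Omega T_g)=\int w\,d\sigma$ is a positive constant. With $F(A)=\prod_i\langle x_i|A|x_i\rangle$, we have
\begin{equation}
\Phi(g)=\int w(\sigma)F(g\sigma)\,d\sigma,\qquad\av{\Omega}=\int F(\sigma)\,d\sigma .
\end{equation}

\subsection{Estimate at fixed $g$}

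Fix $g\in\mathcal G$. The ratio $\Phi(g)/\av\Omega$ is unchanged if the $x_i$ are rescaled. Let $a_i$ label a largest component of $x_i$, and rescale so that $x_i=u_{a_i}+z_i$ with $z_i\perp u_{a_i}$. Then $|x_i|^2=1+|z_i|^2\le d$. Define
\begin{equation}
n_a=\#\{i:a_i=a\},\qquad \delta=\sum_i|z_i|^2,\qquad s_a=\sum_{i:a_i=a}z_i,\qquad|s|=\sum_a|s_a| .
\end{equation}

\begin{lemma}\label{L2}
We have $|\Phi(g)|\le Ce^{-c\delta}(1+|s|)^{-N}\av\Omega$. If some $n_a<n/(2d)$, then also $|\Phi(g)|\le Ce^{-cn}\av\Omega$.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ do not depend on $\eta$ or $\eta'$. Suppose $\|p-\openone/d\|\le\eta$, and let the $y_\nu$ be complex with $|y_\nu|\le\eta$. For one factor $x_i=u_a+z$,
\[
\frac{\langle x_i|g(p+H)|x_i\rangle}{t_ap_a}=b+\zeta_i+O(\eta|z|^2),
\]
where
\[
b=\bar t_a\langle x_i|g|x_i\rangle,\qquad
\zeta_i=\frac{\langle u_a|H|z\rangle+\bar t_a\langle z|gH|u_a\rangle}{p_a}=O(\eta|z|).
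\]
Here $|b-1|\le|z|^2$, and the eigenvalue gap gives $|b|^2\le|x_i|^4-\gamma^2|z|^2$. So the squared modulus of the ratio is at most
\[
|x_i|^4\big[1+2\operatorname{Re}\zeta_i-\gamma^2|z|^2/d^2+O(\eta|z|^2)\big].
\]
Put $c_0=\gamma^2/(4d^2)$, $G_p=\prod_ip_{a_i}|x_i|^2$ and $\ell_g(y)=\sum_i\zeta_i$. Using $1+v\le e^v$, we obtain
\begin{equation}\label{up}
|F(g(p+H))|\le G_p\exp\big[\operatorname{Re}\ell_g(y)-2c_0\delta+O(\eta)\delta\big].
\end{equation}

Next let $\|p-\openone/d\|\le\eta'$, and let the $y_\nu$ be real with $|y_\nu|\le\eta'$. For small $\eta'$, $p+H$ is a density matrix. Repeat the expansion in the same basis with $g$ replaced by $\openone$, and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. This gives
\[
F(p+H)\ge G_p\exp[\ell_1(y)-O(\eta')\delta],
\]
where $\ell_1$ is a real linear form. For a linear form, let $|\cdot|$ be the sum of the moduli of its coefficients. Integrate over the subcube on which each $y_\nu$ has modulus at least $\eta'/2$ and has the sign of its coefficient in $\ell_1$. We get
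\begin{equation}\label{down}
\int_{[-\eta',\eta']^N}F(p+H)\,dy\ge c\,G_p\exp\big[\eta'|\ell_1|/2-O(\eta')\delta\big].
\end{equation}

We now compare $\ell_g$ with $\ell_1$. Put $\alpha_{ab}=\langle u_b|s_a\rangle/p_a$, and let $\alpha^+$ and $\alpha^-$ be the Hermitian and anti-Hermitian parts of this matrix. Then
\begin{equation}
\ell_g=\sum_{a\ne b}H_{ab}\big(\alpha_{ab}+t_a\bar t_b\,\bar\alpha_{ba}\big)
=\sum_{a\ne b}H_{ab}(1+t_a\bar t_b)\alpha^+_{ab}+\sum_{a\ne b}H_{ab}(1-t_a\bar t_b)\alpha^-_{ab},
\end{equation}
and $\ell_1=2\sum H_{ab}\alpha^+_{ab}$. Call the two sums on the right $\psi$ and $i\phi$. Clearly $|\psi|=O(|\ell_1|)$. The matrix with entries $(1-t_a\bar t_b)\alpha^-_{ab}$ is anti-Hermitian, so $\phi=\sum_\nu\phi_\nu y_\nu$ has real coefficients. Since $|1-t_a\bar t_b|\ge\gamma$,
\begin{equation}\label{sphi}
|s|=O(|\ell_1|+|\phi|).
\end{equation}

Choose $\nu$ with $|\phi_\nu|\ge|\phi|/N$. On $[-\eta,\eta]$, the integrand $wF$ is a polynomial in $y_\nu$. Replace this interval by the two segments that join its endpoints to $\pm i\eta$, taking the sign of $\phi_\nu$. On these segments
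\[
\operatorname{Re}(i\phi)=-|\phi_\nu|\,|\operatorname{Im}y_\nu|,\qquad
|1-y_\nu^2/\eta^2|\le3|\operatorname{Im}y_\nu|/\eta .
\]
Equation (\ref{up}) therefore gives
\begin{equation}\label{osc}
\Big|\int w\,F(g(p+H))\,dy\Big|\le C\,G_p\,(1+|\phi|)^{-N}\exp\big[O(\eta)|\ell_1|-2c_0\delta+O(\eta)\delta\big].
\end{equation}

Choose $\eta'$ so that, for all $\eta\le\eta'$, the terms $O(\eta)\delta$ and $O(\eta')\delta$ add up to at most $c_0\delta$. Then choose $\eta$ so that $O(\eta)|\ell_1|\le\eta'|\ell_1|/4$. By Eq.~(\ref{sphi}), the left side of Eq.~(\ref{osc}) divided by the left side of Eq.~(\ref{down}) is at most
\[
Ce^{-c_0\delta}e^{-\eta'|\ell_1|/4}(1+|\phi|)^{-N}\le Ce^{-c_0\delta}(1+|s|)^{-N}.
\]
Integrating over $p$ proves the first claim.

For the second claim, let $G_*$ be $G_p$ at $p=\openone/d$. Equation (\ref{up}) gives $|\Phi(g)|\le G_*e^{O(\eta)n-2c_0\delta}$. Put $p^*_a=(1-\eta'/2)/d+\eta'n_a/(2n)$. If some $n_a<n/(2d)$, concavity of the logarithm and Pinsker's inequality give
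\[
\log\frac{G_{p^*}}{G_*}\ge\frac{\eta'}2\sum_an_a\log\frac{dn_a}{n}\ge\frac{\eta'n}{4d^2}.
\]
Integrating Eq.~(\ref{down}) over $\|p-p^*\|\le\eta$ gives
\[
\av\Omega\ge c\,G_*\exp\big[\eta'n/(4d^2)-O(\eta)n-c_0\delta\big].
\]
The claim follows when $\eta/\eta'$ is small enough.
\end{proof}

\subsection{Integration over $g$}

For $L\ge1$, let $\mathcal E_L$ be the set of $g\in\mathcal G$ for which $\delta+|s|\le L$ and all $n_a\ge n/(2d)$. We claim that its measure is at most $C(L/n)^N$. We may assume $L\le n/(800d)$.

Take $g,g'\in\mathcal E_L$, and mark the quantities belonging to $g'$ with primes. Call $i$ good if $|z_i|\le1/10$ and $|z_i'|\le1/10$. At most $200L$ indices are not good. So every class $\{i:a_i=a\}$, and every primed class, contains at least $n/(4d)$ good indices. Two good indices are in the same class exactly when their normalized vectors have overlap above $1/2$ in modulus. This condition does not involve $g$. After relabeling, we therefore have $a_i=a_i'$ for all good $i$.

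The projector onto $x_i$ is $\proj{u_a}+|z_i\rangle\langle u_a|+|u_a\rangle\langle z_i|+O(|z_i|^2)$, where $a=a_i$. Summing over the $\tilde n_a$ good indices of class $a$ gives $\tilde n_a\proj{u_a}+O(L)$. The same sum is also $\tilde n_a\proj{u_a'}+O(L)$. Hence
\[
\big\|\proj{u_a}-\proj{u_a'}\big\|\le CL/n\qquad\text{for all }a .
\]
The eigenprojectors of a Haar unitary, taken in random order, are uniformly distributed on the flag manifold, which has dimension $N$. This proves the claim.

Now split the integral according to the dyadic size of $1+\delta+|s|$. Lemma \ref{L2} gives
\[
\frac{1}{\av\Omega^2}\int|\Phi(g)|^2dg\le Ce^{-cn}+C\sum_{L=1,2,4,\dots}L^{-2N}(L/n)^N\le Cn^{-N}.
\]
This is Eq.~(\ref{goal1}), and Theorem \ref{T1} is proved.

\section{V. Proof of the lower bound in Theorem 2}

Let $d=2$. The sectors are labeled by the total spin $j$, with
\begin{equation}\label{fj}
D_j=2j+1,\qquad \frac{D_j}{f_j}=\frac{n/2+j+1}{\binom{n}{n/2+j}} .
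\end{equation}
Apply Lemma \ref{L1} with all sectors, $T_g=\openone$, and $W=W_0$ from Eq.~(\ref{W0}). This gives $M_k\ge cn^4/\epsilon^2$, which proves Eq.~(\ref{lowk}) for $k\ge n^{1/18}$.

From now on $2\le k\le n^{1/18}$, and all constants are absolute. We call a number \textit{negligible} if it is at most $C\exp(-cn^{1/9})$. Multiplying by a fixed power of $n$ preserves this property.

Let $\sigma_v$ be the qubit state with Bloch vector $v$, and let $J_u$ be the total spin component along a unit vector $u$. For a $k$-producible unit vector $x$, put $F(v)=\av{\sigma_v^{\otimes n}}$. Define the real symmetric $3\times3$ matrix $\Gamma$ by $u^T\Gamma u=\Var_x(J_u)$. This variance is the sum of the variances of the blocks. Finally, put $r=1/(8k)$ and $\ell=rn$.

\subsection{A damping inequality}

Define $\gamma(\alpha)=\min_{1\le l\le k}|e^{il\alpha}-1|/l$. The set of $\alpha\in[0,2\pi]$ with $\gamma(\alpha)\le t$ has measure at most $Ck^2t$. Consequently, for $V>0$,
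\begin{equation}\label{gint}
\int_0^{2\pi}e^{-\gamma(\alpha)^2V/18}d\alpha\le Ck^2/\sqrt V .
\end{equation}

Let $g\in U(2)$ rotate Bloch vectors by the angle $\alpha$ about $u$, and let $|v|\le3r$. We claim that
\begin{equation}\label{damp}
|\av{(g\sigma_v)^{\otimes n}}|\le\sqrt{F(v)F(gv)}\;e^{-\gamma(\alpha)^2u^T\Gamma u/18}.
\end{equation}
Consider a block of size $b\le k$ with unit vector $y$. Put $\tau=\sigma_v^{\otimes b}$ and $y'=(g^\dagger)^{\otimes b}y$. The condition number of $\tau$ is at most $3$. Comparing Gram determinants gives
\[
\langle y|\tau|y\rangle\langle y'|\tau|y'\rangle-|\langle y'|\tau|y\rangle|^2\ge\lambda_{\min}(\tau)^2\big(1-|\langle y'|y\rangle|^2\big).
\]
If $p_m$ is the distribution of the spin component of the block along $u$, then
\[
1-|\langle y'|y\rangle|^2=\tfrac12\sum_{m,m'}p_mp_{m'}|e^{i\alpha(m-m')}-1|^2\ge\gamma(\alpha)^2\Var_y(J_u).
\]
Hence $|\langle y'|\tau|y\rangle|^2\le\langle y|\tau|y\rangle\langle y'|\tau|y'\rangle\,e^{-\gamma(\alpha)^2\Var_y(J_u)/9}$. Multiplying over the blocks proves Eq.~(\ref{damp}).

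The inequality remains true, up to an absolute factor, if we insert unitaries on at most two blocks. Indeed, each affected block contributes at most $\|\tau\|\le3\lambda_{\min}(\tau)$, and its omitted damping factor is at least $e^{-1/18}$.

\subsection{Choice of $\Omega$ and $T_g$}

Let $\Lambda=\{j:\ell/8<j\le\ell\}$, and let $\Pi$ project onto these sectors. Then $K_\Lambda=\Theta(\ell^3)$. Let $R$ be the uniform average of $\sigma_v^{\otimes n}$ over the shell $r/2\le|v|\le r$. It is a central state. By Eq.~(\ref{dF}), $R\le Cr^{-3}\Omega_{\rm all}$, and therefore $\Pi R\le C_1\Omega$ for an absolute constant $C_1\geq1$.

The weight $\tr[(\openone-\Pi)R]$ is negligible. To see this, let $m$ be the spin component along $v$ in the state $\sigma_v^{\otimes n}$. It is a shifted binomial variable with mean between $\ell/4$ and $\ell/2$. We have $\Pr(j\le\ell/8)\le\Pr(m\le\ell/8)$. Within each sector the value $m=j$ is the most likely one, so $\Pr(j>\ell)\le(n+1)\Pr(m>\ell)$. By Hoeffding's inequality, the total is at most $(n+2)e^{-r^2n/32}$.

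The rotation angle of a Haar unitary has bounded density. So, for small $c$, the set $\mathcal G=\{g:\gamma(\alpha)\ge c/k^2\}$ has measure at least $1/2$. Put $T_g=0$ outside $\mathcal G$. For $g\in\mathcal G$ with axis $u$, define $T_g$, supported on $\Pi$, by
\begin{equation}
T_g\Omega=C_1^{-1}\,\Pi R\,A_u,\qquad A_u=\frac{J^2-J_u^2}{(\ell+2)^2}.
\end{equation}
Then $0\le T_g\le\Pi A_u\le\openone$. By rotation invariance, $\tr(\Pi RA_u)=\tfrac23\tr(\Pi RJ^2)/(\ell+2)^2\ge c$. So we may take $\kappa$ to be an absolute constant.

We will verify Eq.~(\ref{hyp}) with $\tr W\le Ck^{5/2}n^{3/2}$. We use repeatedly that $|\Phi(g)|\le\av\Omega$, which holds because $\Omega$ is central.

\subsection{Vectors consisting mostly of singlets}

Measure the total spin of each block of $x$. Let $\Xi$ be the expected number of blocks with nonzero spin, and put $h=2r^2n$.

Suppose $\Xi\le e^{-4}h$. Total spin above $\ell/8$ requires more than $\ell/(4k)=h$ blocks with nonzero spin. The blocks are independent, so the Chernoff bound gives $\av\Pi\le(e\Xi/h)^h\le e^{-6r^2n}$. For $j\le\ell$ we have $\binom n{n/2+j}\ge2^ne^{-4r^2n}/(n+1)$. By Eq.~(\ref{fj}),
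\[
\av\Omega\le(n+1)^2e^{-2r^2n}\,2^{-n}.
\]
Since $|\Phi|^2\le\av\Omega^2$, Eq.~(\ref{hyp}) holds for these $x$ with a negligible multiple of the state $2^{-n}\openone$.

\subsection{The remaining vectors}

Now suppose $\Xi>e^{-4}h$, so that $\Xi\ge cn/k^2$. We first show that $\Gamma$ has at most one small eigenvalue.

Consider a unit vector $y$ of spin $j\ge1/2$, and three orthogonal axes. Let $V$ be the sum of the variances of $J_1$ and $J_2$. Writing $iJ_3$ as the commutator of the centered operators $J_1$ and $J_2$ gives $\|J_3y\|^2\le8j^2V$. The sum of all three variances is at least $j(j+1)-j^2=j$. So $V\ge j/(1+8j^2)\ge1/(6k)$ when $j\le k/2$.

Variance is concave in the state, and the spin components preserve the spin sectors of a block. It follows that the two smallest eigenvalues of $\Gamma$ sum to at least $\Xi/(6k)$. Let $u_0$ be an eigenvector for the smallest eigenvalue, and let $\vartheta_u$ be the angle between $u$ and $u_0$. Then
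\begin{equation}\label{Gam}
u^T\Gamma u\ge c\,nk^{-3}\sin^2\vartheta_u .
\end{equation}

\textit{Axes with $\sin\vartheta_u>n^{-1/4}$.} The operator $A_u$ is a linear combination of products of two single-qubit unitaries, with coefficients of total modulus at most $Ck^2$. Apply Eq.~(\ref{damp}) with these insertions and average over the shell. The average of $\sqrt{F(v)F(gv)}$ is at most $\av R$. For $g\in\mathcal G$, Eq.~(\ref{Gam}) then gives
\[
|\Phi(g)|\le Ck^2\Big[e^{-c\sqrt n/k^7}\av R+\av{(\openone-\Pi)R}\Big].
\]
Since $\sqrt n/k^7\ge n^{1/9}$ and $|\Phi|^2\le\av\Omega|\Phi|$, these $g$ contribute to $W$ a fixed positive operator of negligible trace.

\textit{Axes with $\sin\vartheta_u\le n^{-1/4}$.} Here $A_u-A_{u_0}$ is a combination of the nine operators $J_aJ_b/(\ell+2)^2$, with coefficients of modulus at most $n^{-1/4}$. Each of these operators has norm at most one on $\Pi$. Expand $\Phi(g)$ into the corresponding ten terms, bound the coefficients, and extend each integral to all of $U(2)$. Apply Eq.~(\ref{W0}) to the nine small terms. Apply Eq.~(\ref{Planch}) to the remaining term, whose operator $B$ satisfies $B^\dagger B\le B\le A_{u_0}$. These $g$ contribute at most
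\begin{equation}\label{near}
C\av\Omega\Big[n^{-1/2}\av{W_0}+\max_{j\in\Lambda}\frac{\av{\Pi_jA_{u_0}}}{f_j}\Big]
\end{equation}
to the left side of Eq.~(\ref{hyp}). We have $n^{-1/2}\tr W_0\le Cn^{3/2}$, so it remains to bound the maximum.

Let $|j,w\rangle$ be the spin coherent state in direction $w$, and let $dw$ be the uniform probability measure on the sphere. A beta integral in the eigenbasis of $J_{u_0}$ gives the identity \cite{Lieb}
\[
D_j\int\sin^2\vartheta_w\,\proj{j,w}\,dw=\frac{(j+1)^2-J_{u_0}^2}{(j+1)(j+3/2)}\qquad\text{on }V_j .
\]
For $j\le\ell$ the right side dominates $A_{u_0}$. Also $\proj{j,w}\otimes\openone\le P_{w,j}$, where $P_{w,j}$ is the projector onto $J_w=j$ in the full space of $n$ qubits. Hence
\begin{equation}\label{coh}
\frac{\av{\Pi_jA_{u_0}}}{f_j}\le\frac{D_j}{f_j}\int\sin^2\vartheta_w\,\av{P_{w,j}}\,dw .
\end{equation}

Let $t\in[2j/n,\,2j/n+n^{-1/2}]$. For large $n$, this interval lies in $[0,3r]$. By Stirling's formula, the outcome $J_w=j$ has probability at least $c/\sqrt n$ in the state $\sigma_{tw}^{\otimes n}$. This state is a scalar on the range of $P_{w,j}$, which has dimension $\binom n{n/2+j}$. With Eq.~(\ref{fj}) we obtain
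\[
\frac{D_j}{f_j}P_{w,j}\le Cn^{3/2}P_{w,j}\,\sigma_{tw}^{\otimes n}
=\frac{Cn^{3/2}}{2\pi}\int_0^{2\pi}e^{i\alpha(J_w-j)}\,\sigma_{tw}^{\otimes n}\,d\alpha .
\]
Rotations about $w$ fix $tw$. So Eqs.~(\ref{damp}), (\ref{gint}) and (\ref{Gam}) give
\[
\frac{D_j}{f_j}\av{P_{w,j}}\le\frac{Ck^{7/2}\,n}{\sin\vartheta_w}\,F(tw).
\]
Average over the interval of $t$ and insert the result into Eq.~(\ref{coh}). This gives
\begin{equation}
\max_{j\in\Lambda}\frac{\av{\Pi_jA_{u_0}}}{f_j}\le\av{W_1},\qquad
W_1=Ck^{7/2}n^{3/2}\int dw\int_0^{3r}\sigma_{tw}^{\otimes n}\,dt .
\end{equation}
The operator $W_1$ does not depend on $x$, and $\tr W_1\le Ck^{5/2}n^{3/2}$.

Let $W$ be the sum of $C(n^{-1/2}W_0+W_1)$ and the two operators of negligible trace found above. Then Eq.~(\ref{hyp}) holds for every $k$-producible $x$, and $\tr W\le Ck^{5/2}n^{3/2}$. Lemma \ref{L1} gives
\[
M_k\ge\frac{c\,(n/k)^6}{k^{5/2}n^{3/2}\epsilon^2}\ge\frac{c\,n^{9/2}}{k^9\epsilon^2},
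\]
and Theorem \ref{T2} is proved.

\end{document}
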